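\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\E}{{\bf E}}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cE}{{\cal E}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\atom}{\operatorname{atom}}

\begin{document}
\title{Estimating the Number of Defective Tuples:\\ Almost Tight Non-Adaptive Bounds\\ and a $\log^* n$ Round Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $I\subseteq[n]^k$ be an unknown set of defective tuples. A {\it test} is a box $A_1\times\cdots\times A_k$, and its answer says whether the box contains a defective tuple. For $k=1$ this is group testing. For $k=2$ it is the bipartite independent set query for graphs, and in general it is the colourful independence query for hypergraphs.

Fix $k\ge2$ and $\alpha>1$. We prove that the number of tests a non-adaptive randomized algorithm needs to estimate $|I|$ within a factor of $\alpha$, with probability at least $2/3$, lies between
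$$\Omega\left(\log^kn\cdot\frac{\log\log n}{(\log\log\log n)^k}\right)\quad\mbox{and}\quad O\left(\log^kn\cdot\log\log n\right).$$
So a factor $(\log\log n)^{1-o(1)}$ that is absent in group testing is present in every higher dimension. For graphs, the previous bounds were $\Omega(\log n)$ and $O(\log^5n\,(\log\log n)^6)$.

We also prove that $\log^*n+5$ rounds suffice to reduce the number of tests to $O(\log^{k-1}n)$, and that $\log^*n-O(1)$ rounds are necessary for this.
\end{abstract}

\section{Introduction}
Let $X=[n]^k$, and let $I\subseteq X$ be a set of {\it defective tuples}. We may test any {\it box} $Q=A_1\times\cdots\times A_k$ with $A_i\subseteq[n]$, and we are told whether $Q$ meets $I$. The goal is to estimate $d=|I|$ within a constant factor $\alpha>1$. A {\it non-adaptive} algorithm chooses all its tests before it sees any answer. An {\it $r$-round} algorithm makes its tests in $r$ successive batches.

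The case $k=1$ is group testing~\cite{D43}, where the non-adaptive problem is solved. Damaschke and Sheikh Muhammad~\cite{DM10a,DM10b} and Bshouty~\cite{B19} gave algorithms with $O(\log n)$ tests. Ron and Tsur~\cite{RT16} and Bshouty~\cite{B19} proved the lower bound $\Omega(\log n/\log\log n)$. Bshouty~\cite{B23}, whose paper is our starting point, replaced the denominator by any fixed iterated logarithm. Bshouty, Cheung, Harcos, Hatami and Ostuni~\cite{BCHHO} then removed it. Thus there are $\log n$ scales for the size of a test, and a constant number of tests per scale is necessary and sufficient.

For $k\ge2$, the problem is to estimate the number of edges of a graph from bipartite independent set queries~\cite{BHRRS}, or of a $k$-uniform hypergraph from colourful independence queries~\cite{DLM20}. These queries model calls to a decision algorithm on sub-instances. They underlie the fine-grained reductions from approximate counting to decision for problems such as $k$-SUM, $k$-Orthogonal Vectors and $k$-Clique~\cite{DLM20,DLM22}.

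Here the known bounds are far apart. For $k=2$ and constant accuracy, Addanki, McGregor and Musco~\cite{AMM22} gave a non-adaptive algorithm with $O(\log^5n\,(\log\log n)^6)$ tests, and they suggested studying the number of rounds. The lower bound $\Omega(\log n)$ is inherited from $k=1$. For general $k$ there are adaptive algorithms with $\log^{4k+O(1)}n$ tests~\cite{DLM20} and $\log^{3k+O(1)}n$ tests~\cite{BBGM22}, and Dell, Lapinskas and Meeks~\cite{DLM22} proved a lower bound of $\Omega((\log n/\log\log n)^{k-3})$. For $k\ge3$, we know of no earlier non-adaptive constant-factor algorithm with polylogarithmically many tests.

In this paper we show that, for all fixed $k\ge2$ and $\alpha>1$, the non-adaptive complexity is
$$\log^kn\cdot(\log\log n)^{1-o(1)}.$$
The lower bound (Theorem~\ref{TH1}) and the upper bound (Theorem~\ref{TH3}) differ by a factor of $O((\log\log\log n)^k)$. A box has $\Theta(\log^kn)$ possible scales, so a constant number of tests per scale is no longer enough.

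Adaptivity removes the extra factor only slowly. Write $\log^{[i]}$ for the $i$-fold logarithm, and suppose that $\log^{[r+1]}n$ exceeds a suitable constant. We prove (Theorems~\ref{TH2} and~\ref{TH4}) that
$$\Omega\left(\log^{k-1}n\cdot(\log^{[r+1]}n)^{1/22}\right)$$
tests are necessary in $r$ rounds, and that
$$O\left(\log^{k-1}n\cdot(\log^{[r+1]}n)^{2}\right)$$
tests are sufficient in $r+6$ rounds. The least number of rounds in which $O(\log^{k-1}n)$ tests suffice is $\log^*n\pm O(1)$. The iterated logarithms of~\cite{B23} came from the proof. For $k\ge2$, iterated logarithms belong to the problem itself.

All our bounds also hold for the graph and hypergraph queries above (Lemma~\ref{transfer}). They concern constant $k$ and $\alpha$. We do not improve the dependence of~\cite{AMM22,BBGM22,DLM20} on the accuracy.

The next subsection describes the techniques, and Section~2 fixes the notation. Section~3 proves the lower bounds and Section~4 the upper bounds.

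\subsection{Old and New Techniques}

\subsubsection{Old Techniques:} The lower bounds of~\cite{B19,B23,BCHHO,RT16} average over scales. A test is informative only near one scale, so an algorithm with too few tests neglects some scale. In~\cite{B23} the averaging is repeated on shorter and shorter ranges. The lower bound of~\cite{DLM22} hides a dense box of random shape in a random hypergraph. These arguments find inputs of different sizes that usually receive the {\it same} answers, and they stop working once the algorithm can afford a few tests at every scale.

The algorithm of~\cite{AMM22} samples vertices at geometric rates and estimates the degrees of the sampled vertices with a Count-Min type sketch.

\subsubsection{New Technique for the Lower Bounds:} We keep the averaging over scales, and we use inputs of the type introduced in~\cite{DLM22}. In our range, the planted box may change many answers. We show that the random background produces the same changes by chance.

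The difficulty is that tests may overlap arbitrarily, so their answers are dependent. We give the planted box a {\it cost}, defined from the Venn diagram of the tests, which bounds the logarithm of its likelihood ratio. With $\tau$ tests per scale, the typical cost is $O(\tau\log^k\tau)$. After a suitable part of the input is revealed, the likelihood ratios of distant shapes multiply exactly. A truncated second moment argument then shows that the box is found only if its cost is $\Omega(\log\log n)$. Each further round can raise the typical cost by about one exponential.

The resulting trade-off resembles the one for computing OR from bits with independent noise, where Newman~\cite{N09} and Goyal and Saks~\cite{GS10} showed that linearly many queries take $\Theta(\log^*n)$ rounds. Our tests are noiseless, and we do not reduce from that problem.

\subsubsection{New Technique for the Upper Bounds:} We apply Cohen's estimator~\cite{C97}, which uses minima of exponential labels, to one coordinate after another. (Scaling by random labels is also the idea of precision sampling~\cite{AKO11}.) The value of the nested estimator is determined by a constant number of defective tuples, its {\it witnesses}.

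The main point is Lemma~\ref{few}. The labels define $O(\log^kn)$ boxes, and whatever $I$ is, each witness is likely to lie in one of them that contains only $O(1)$ defective tuples. Such a box can be read with $O(\log\log n)$ tests, because the estimator needs only short hashed names. With more rounds, we first discard most boxes using much shorter names.

\section{Definitions and Notation}
Throughout, $k\ge2$ and $\alpha>1$ are fixed, and $n$ is sufficiently large. All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, may depend on $k$ and $\alpha$, but not on $n$, $I$ or the number of rounds. We write $\log$ for the base $2$ logarithm and put $L=\log n$. Let $\log^{[0]}n=n$ and $\log^{[i+1]}n=\log\log^{[i]}n$, and let $\log^*n$ be the least $i$ with $\log^{[i]}n<2$. For a vector $x$, let $|x|=\sum_ix_i$ and $\|x\|=\sum_i|x_i|$.

A test $Q$ is {\it positive} if $Q\cap I\ne\emptyset$, and {\it negative} otherwise. An algorithm {\it $\alpha$-estimates} the number of defective tuples if, for every $I$, with probability at least $2/3$ it returns an integer $D$ with $|I|\le D\le\alpha|I|$. We count only tests, in the worst case over inputs and random seeds.

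We use Harris's inequality~\cite{H60}: if $G$ is a random subset of a finite set that contains its elements independently, then any two events that are increasing in $G$ are nonnegatively correlated.

A {\it colourful independence query} to a $k$-uniform hypergraph consists of $k$ disjoint vertex sets. It asks whether some edge has one vertex in each. For $k=2$ this is the bipartite independent set query. The following reduction is standard.

\begin{lemma}\label{transfer}
Theorems~\ref{TH1}--\ref{TH4} also hold for estimating the number of edges of an $n$-vertex $k$-uniform hypergraph with colourful independence queries.
\end{lemma}
\begin{proof}
A set $I\subseteq[n]^k$ is a $k$-partite hypergraph on $kn$ vertices, and a query to it is the OR of $k!$ tests. This transfers the lower bounds.

Conversely, colour the vertices of a hypergraph with $m$ edges by a uniformly random map $\chi$ to $[k]$. Let $I_\chi$ consist of the tuples $(v_1,\ldots,v_k)$ that form an edge and have $\chi(v_i)=i$ for all $i$. A test on $I_\chi$ is one query. Moreover, $0\le|I_\chi|\le m$ and $\E|I_\chi|=mk!/k^k$. By Chebyshev's inequality, the values $|I_\chi|$ for a constant number of colourings determine $m$ to any constant accuracy and confidence. We estimate them in parallel, each by the median of a constant number of runs with a factor close to $1$.\qed
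\end{proof}

\section{The Lower Bounds}
In this section we prove the following two theorems.

\begin{theorem}\label{TH1}
Fix $k\ge2$ and $\alpha>1$. Every non-adaptive randomized algorithm that $\alpha$-estimates the number of defective tuples makes
$$\Omega\left(\log^kn\cdot\frac{\log\log n}{(\log\log\log n)^k}\right)$$
tests.
\end{theorem}

\begin{theorem}\label{TH2}
Fix $k\ge2$ and $\alpha>1$. There is a constant $c$ such that, whenever $r\ge1$ and $\log^{[r+1]}n\ge c$, every $r$-round randomized algorithm that $\alpha$-estimates the number of defective tuples makes
$$\Omega\left(\log^{k-1}n\cdot(\log^{[r+1]}n)^{1/22}\right)$$
tests. In particular, an algorithm with $O(\log^{k-1}n)$ tests needs $\log^*n-O(1)$ rounds.
\end{theorem}

\subsection{The Hard Inputs}
Let $\ell=\lfloor L/(2k+2)\rfloor$ and $C=41\alpha$. The inputs depend on an integer $M$ with $k\ell\le M<(k+1)\ell$. The set of {\it shapes} is
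$$\cX=\{x\in\mathbb Z^k:\ 0\le x_i<\ell\mbox{ for }i<k,\ |x|=M\}.$$
There are $\ell^{k-1}$ shapes, and their coordinates lie in $[0,L/2]$. The {\it weight} of a set $R\subseteq X$ is
$$\nu(R)=\frac{2^M|R|}{Cn^k}.$$
Let $G_0$ and $G$ be independent random sets, each containing every $z\in X$ independently with probability $1-e^{-\nu(\{z\})}$. Each of them avoids $R$ with probability $e^{-\nu(R)}$. Independently, choose a uniform shape $x$ and a box $S=S_1\times\cdots\times S_k$, where the $S_i$ are independent uniform subsets of $[n]$ of sizes $2^{x_i}$. The two inputs are
$$I_0=G_0\cup G\qquad\mbox{and}\qquad I_1=G_0\cup G\cup S.$$
We write $\Pr_0$ and $\Pr_1$ for probabilities when the algorithm runs on $I_0$ and on $I_1$.

We have $|I_1|\ge2^M$. Since $\E|I_0|\le2\cdot2^M/C$, Markov's bound gives $\alpha|I_0|<2^M$ with probability at least $0.95$. So the output of an $\alpha$-estimation algorithm satisfies
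\begin{equation}\label{gap}
\Pr_0[D<2^M]-\Pr_1[D<2^M]\ge0.95\cdot\frac23-\frac13=0.3.
\end{equation}

We may assume that no test is the empty set. The {\it position} of a box $Q=A_1\times\cdots\times A_k$ is the vector $y(Q)$ with coordinates $\log(n/|A_i|)$. Thus $\nu(Q)=2^{M-|y(Q)|}/C$. Let $\delta(x,Q)=\|x-y(Q)\|$. We use the identity $\min(2^a,2^b)=2^{(a+b)/2-|a-b|/2}$ in each coordinate to get
\begin{eqnarray}
\Pr[S\cap Q\ne\emptyset\mid x]&\le&\prod_i\min(1,2^{x_i-y_i(Q)})=\sqrt{C\nu(Q)}\;2^{-\delta(x,Q)/2},\label{hit}\\
\nu(Q\cap Q')&\le&\sqrt{\nu(Q)\nu(Q')}\;2^{-\|y(Q)-y(Q')\|/2}.\label{meet}
\end{eqnarray}
Given an integer $t\ge0$, we call $Q$ {\it near} $x$ if $\delta(x,Q)\le t$, and {\it far} from $x$ otherwise.

A test is {\it live} if it avoids $G_0$. The other tests are positive on both inputs. For a family $\cQ$ of boxes, let $\atom(z)$ be the set of tuples that lie in exactly the same members of $\cQ$ as $z$. The {\it cost} of $S$ is
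$$\sum_{z\in S\cap\bigcup\cQ}\ln\left(1+\frac1{\nu(\atom(z))}\right).$$
We say that $(x,S)$ is {\it $(t,\Lambda)$-hidden} from $\cQ$ if $S$ meets no member of $\cQ$ that is far from $x$, and the cost of $S$ is at most $\Lambda$.

We first show that a hidden box cannot be detected.

\begin{lemma}\label{mix}
Fix $M$, $G_0$, an integer $0\le t\le L^{1/3}$, and a deterministic, possibly adaptive, algorithm. For an answer sequence $\omega$, let $\cQ(\omega)$ be the family of live tests made along $\omega$.
\begin{enumerate}
\item If $(x,S)$ is $(t,\Lambda)$-hidden from $\cQ(\omega)$, then $\Pr_1[\omega\mid x,S]\le e^\Lambda\Pr_0[\omega]$.
\item Let $\beta$ be the probability under $\Pr_1$ that $(x,S)$ is not $(t,\Lambda)$-hidden from $\cQ(\omega)$. Then every set $A$ of answer sequences satisfies
$$\Pr_0[A]-\Pr_1[A]\le\sqrt{2\beta+e^\Lambda/\sqrt L}.$$
\end{enumerate}
\end{lemma}
\begin{proof}
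Partition $\cX$ into classes by fixing $x_2,\ldots,x_{k-1}$ and the residue of $x_1$ modulo $2t+1$. Every class has at least $\sqrt L$ shapes, and no box is near two shapes of one class. Condition on the class $\cX'$ that contains the planted shape.

Given $\omega$ and $x\in\cX'$, let $R_x$ be the set of tuples of $\bigcup\cQ(\omega)$ that lie only in members of $\cQ(\omega)$ near $x$. These sets are disjoint. Let $R_\infty$ be the rest of $\bigcup\cQ(\omega)$. A live test near $x$ is contained in $R_x\cup R_\infty$. A live test near no shape of $\cX'$ is contained in $R_\infty$.

The {\it view} of an input $J\supseteq G_0$ is the pair $(\omega,F)$, where $\omega$ is its answer sequence and $F=J\cap R_\infty$. Fix a view that occurs for some such input. It has positive probability under $\Pr_0$, because $G$ has full support. Let $\cE_x$ be the family of sets $Y\subseteq R_x$ such that $Y\cup F$ gives the answers of $\omega$ on all the live tests near $x$. Then $J$ has the view $(\omega,F)$ if and only if
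\begin{equation}\label{prod}
J\cap R_\infty=F\quad\mbox{and}\quad J\cap R_x\in\cE_x\mbox{ for every }x\in\cX'.
\end{equation}

For a fixed set $S$, let $\rho_S$ be the probability that $G_0\cup G\cup S$ has this view, divided by the probability that $G_0\cup G$ has it. Regarded as a function of the view, $\rho_S$ satisfies $\E_0[\rho_S]=1$. The conditions in~(\ref{prod}) concern disjoint sets, so they are independent. If $(x,S)$ is hidden, then $S\cap\bigcup\cQ(\omega)\subseteq R_x$, and hence
\begin{equation}\label{ratio}
\rho_S=\frac{\Pr[(G\cup S)\cap R_x\in\cE_x]}{\Pr[G\cap R_x\in\cE_x]}.
\end{equation}
For the same reason, if $(x,S)$ and $(x',S')$ are both hidden and $x\ne x'$, then
\begin{equation}\label{mult}
\rho_S\,\rho_{S'}=\rho_{S\cup S'}.
\end{equation}

We claim that $\rho_S\le e^\Lambda$ when $(x,S)$ is hidden. We may assume that $\rho_S>0$, so $S$ avoids the negative tests. Then the atoms of the tuples of $S\cap R_x$ lie in $R_x$ and avoid the negative tests. Both events in~(\ref{ratio}) require that $G\cap R_x$ avoid the negative tests. Condition on this; the elements of $G$ remain independent.

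The event in the numerator of~(\ref{ratio}) is now increasing in $G$. So is the event that $G$ meets $\atom(z)$ for every $z\in S\cap R_x$. The latter has probability at least $e^{-\Lambda}$, since $1-e^{-u}\ge(1+1/u)^{-1}$. Together the two events imply the event in the denominator. Harris's inequality proves the claim, and summing over $F$ proves part~1.

For part~2, define a function of the view by
$$Z=\E_{x,S}\left[\rho_S\cdot{\bf 1}\{(x,S)\mbox{ is hidden}\}\right],$$
where $x$ is uniform in $\cX'$. Then $\E_0[Z]=1-\beta'$, where $\beta'$ is the value of $\beta$ conditioned on the class. Expand $Z^2$ using independent pairs $(x,S)$ and $(x',S')$. By~(\ref{mult}), a term with $x\ne x'$ has expectation at most $1$. By the claim, a term with $x=x'$ has expectation at most $e^\Lambda$. Therefore $\E_0[Z^2]\le1+e^\Lambda/\sqrt L$, and
$$\E_0[(Z-1)^2]\le2\beta'+e^\Lambda/\sqrt L.$$
Finally, $\Pr_1[A\mid\cX']\ge\E_0[Z\,{\bf 1}_A]\ge\Pr_0[A]-\E_0|Z-1|$. Apply the Cauchy--Schwarz inequality, and average over the classes using the concavity of the square root.\qed
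\end{proof}

The next lemma bounds the cost, however the tests overlap.

\begin{lemma}\label{cost}
Fix $M$, $x$, $t$ and a family $\cQ$. Suppose that at most $B$ members of $\cQ$ are near $x$, where $B\ge1$, and that their weights sum to at most $V$. Then the probability that $S$ meets no far member and has cost greater than $\Lambda$ is at most
$$\frac{C\,(V\ln(2B)+3)}{\Lambda}.$$
\end{lemma}
\begin{proof}
Let $a$ range over the atoms in $\bigcup\cQ$ that lie in no far member, and let $j(a)\ge1$ be the number of members that contain $a$. If $S$ meets no far member, its cost is $\sum_a|S\cap a|\ln(1+1/\nu(a))$. Since $\E|S\cap a|=C\nu(a)$, this sum has expectation $C\sum_a\nu(a)\ln(1+1/\nu(a))$.

For all $u,p>0$ we have
$$u\ln(1+1/u)\le u\ln(1+1/p)+p.$$
This is clear for $u\ge p$. For $u<p$, the two logarithms differ by at most $\ln(p/u)\le p/u$. Take $u=\nu(a)$ and $p=B^{-j(a)}$. Distinct atoms correspond to distinct sets of near members, so
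$$\sum_a\nu(a)\ln\left(1+\frac1{\nu(a)}\right)\le\ln(2B)\sum_aj(a)\nu(a)+\left(1+\frac1B\right)^B\le V\ln(2B)+3.$$
Markov's bound completes the proof.\qed
\end{proof}

\subsection{Lower Bound for Non-Adaptive Algorithms}
We can now prove Theorem~\ref{TH1}.

\begin{proof}
Let the algorithm make $T$ tests, and put $\tau=\max(2,T/\ell^k)$. We may assume that $\tau\le\log L$. Choose $M$ uniformly from its $\ell$ possible values, so that $x$ is uniform over $\ell^k$ distinct points of $\mathbb Z^k$.

Fix the seed, and hence the tests. Given $x$, a test $Q$ has weight $\nu(Q)=2^{|x|-|y(Q)|}/C$, and it is live with probability $e^{-\nu(Q)}$, independently of $S$. For every $t\ge1$ we have the following three bounds.
\begin{enumerate}
\item By~(\ref{hit}), the probability that $S$ meets a far live test is at most
$$\frac1{\ell^k}\sum_Q\ \sum_{x:\,\delta(x,Q)>t}e^{-\nu(Q)}\sqrt{C\nu(Q)}\;2^{-\delta(x,Q)/2}=O(\tau2^{-t/4}).$$
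Here we use that $e^{-u}\sqrt u\le1$, and that a ball of radius $\delta$ contains $O((\delta+1)^k)$ lattice points.
\item The expected number of tests near $x$ is $O(\tau t^k)$.
\item The expected total weight of the live tests near $x$ is at most
$$\frac1{\ell^k}\sum_Q\ \sum_{x:\,\delta(x,Q)\le t}\nu(Q)e^{-\nu(Q)}=O(\tau t^{k-1}).$$
Indeed, each value of $|x|$ contributes $O(t^{k-1})$ points, and the sum of $\nu(Q)e^{-\nu(Q)}$ over all integer values of $|x|$ is $O(1)$.
\end{enumerate}
Choose $t=O(\log\tau)$ so that the first probability is at most $1/120$. By Markov's bound, there are $B=O(\tau t^k)$ and $V=O(\tau t^{k-1})$ such that the live tests satisfy the hypothesis of Lemma~\ref{cost}, except with probability $2/120$. Hence there is
$$\Lambda=O(V\ln(2B)+3)=O(\tau\log^k\tau)$$
such that $(x,S)$ is $(t,\Lambda)$-hidden from the live tests, except with probability $1/30$.

Average part~2 of Lemma~\ref{mix} over $M$, $G_0$ and the seed. By~(\ref{gap}) and concavity,
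$$0.3\le\sqrt{1/15+e^\Lambda/\sqrt L}.$$
So $\Lambda=\Omega(\log L)$, and $\tau=\Omega(\log L/(\log\log L)^k)$. In particular $\tau>2$, and therefore $T=\tau\ell^k$.\qed
\end{proof}

\subsection{Lower Bound for Algorithms with Few Rounds}
From now on $M=k\ell$. An adaptive algorithm can find live tests of large weight, so the factor $e^{-\nu(Q)}$ is no longer available. We use the weight of the union of the live tests instead.

Fix a deterministic algorithm with at most $T$ tests. It has at most $2^T$ answer sequences, and the tests along each have at most $2^T$ subfamilies. The set $G_0$ avoids a fixed set of weight greater than $2T$ with probability at most $e^{-2T}$. So, with probability at least $1-4^Te^{-2T}$ over $G_0$,
\begin{equation}\label{vol}
\nu\left(\bigcup\cQ(\omega)\right)\le2T\quad\mbox{for every }\omega.
\end{equation}

\begin{lemma}\label{cover}
Let $T=\tau\ell^{k-1}$, and let $\cQ$ be a fixed family of at most $T$ boxes with $\nu(\bigcup\cQ)\le2T$. Over the choice of $(x,S)$, the following hold.
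\begin{enumerate}
\item For every integer $t\ge0$, the box $S$ meets a far member of $\cQ$ with probability $O(\tau2^{-t/8})$, and the expected number of near members is $O(\tau(t+1)^k)$.
\item If $B\ge\max(\tau,2)$, then $(x,S)$ is $(\lceil16\log B\rceil,B^{21})$-hidden from $\cQ$, except with probability $O(1/B)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The bound on near members follows by counting lattice points. Call a member $Q$ {\it heavy for $x$} if it is far from $x$ and $\nu(Q)>2^{\delta(x,Q)/4}$. By~(\ref{hit}), a far member that is not heavy is met with probability at most $\sqrt C\,2^{-3\delta(x,Q)/8}$. Summing over $Q$ and averaging over $x$ gives $O(\tau2^{-t/4})$.

We next count the shapes that have a heavy member. Such a member has $2^u\le\nu(Q)<2^{u+1}$ for an integer $u\ge0$ with $u>t/4-1$. Fix $u$. Among the members with weight in this range, take a maximal subfamily whose positions are pairwise at distance at least $c_0$, where $c_0$ is a large constant.

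At most $(2i+3)^k$ of these positions lie within distance $(i+1)c_0$ of any one of them. So, by~(\ref{meet}), each box $Q$ of the subfamily shares with the others a total weight of at most
$$\sqrt2\,\nu(Q)\sum_{i\ge1}(2i+3)^k2^{-ic_0/2}\le\frac{\nu(Q)}2.$$
The unshared parts are disjoint, so the subfamily has at most $4T2^{-u}$ boxes. A shape with a heavy member in this range is within distance $4(u+1)+c_0$ of one of their positions. Hence there are $O(T2^{-u}(u+1)^k)$ such shapes. The sum over $u$ is $O(T2^{-t/8})$, and part~1 follows.

For part~2, take $t=\lceil16\log B\rceil$. By part~1, except with probability $O(1/B)$, the box $S$ meets no far member and there are at most $B^3$ near members. A near member has weight at most $2^t/C\le B^{16}$. For such shapes, Lemma~\ref{cost} bounds the remaining failure probability by $O(B^{19}\log B/B^{21})=O(1/B)$.\qed
\end{proof}

We now prove Theorem~\ref{TH2}.

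\begin{proof}
For $j=1,\ldots,r$, let
$$B_j=(\log^{[r+2-j]}n)^{1/22},\qquad t_j=\lceil16\log B_j\rceil.$$
Then $B_1\ge c^{1/22}$, $B_{j+1}=2^{B_j^{22}/22}$ and $B_r=(\log L)^{1/22}$. If $c$ is large enough, then
\begin{equation}\label{tower}
B_{j+1}\ge\exp(B_j^{21}+B_j).
\end{equation}
Suppose that an $r$-round algorithm makes at most $T=B_1\ell^{k-1}$ tests. Fix its seed, and fix a set $G_0$ that satisfies~(\ref{vol}). This excludes an event of probability $o(1)$.

Let $H_j$ be the event that $(x,S)$ is $(t_j,B_j^{21})$-hidden from the live tests of the first $j$ rounds. On the input $I_0$ the tests are independent of $(x,S)$. So Lemma~\ref{cover} gives
$$\Pr_0[\bar H_j]=O(1/B_j).$$
The first round does not depend on the input, so also $\Pr_1[\bar H_1]=O(1/B_1)$.

Both $H_j$ and $H_{j+1}$ are determined by $(x,S)$ and the answers of the first $j$ rounds. Apply part~1 of Lemma~\ref{mix} to the algorithm stopped after round $j$. With~(\ref{tower}), this gives
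$$\Pr_1[H_j\wedge\bar H_{j+1}]\le\exp(B_j^{21})\,\Pr_0[\bar H_{j+1}]=O(e^{-B_j}).$$
Summing over $j$, we get $\Pr_1[\bar H_r]=O(1/B_1)\le1/40$ for $c$ large enough.

Now apply part~2 of Lemma~\ref{mix} with $t=t_r$ and $\Lambda=B_r^{21}=o(\log L)$, and average over $G_0$ and the seed. The left side of~(\ref{gap}) is at most $\sqrt{1/20}+o(1)<0.3$, a contradiction.

For the last statement, a bound of $O(\log^{k-1}n)$ tests forces $\log^{[i]}n=O(1)$ for some $i\le r+1$.\qed
\end{proof}

\begin{remark}
Lemma~\ref{cover} also explains why we measure against $\log^{k-1}n$. Suppose that $T=\tau\ell^{k-1}$ for a small constant $\tau$, with any number of rounds. By~(\ref{vol}) and part~1 with $t=0$, the box $S$ meets a live test of the run on $I_0$ with probability $O(\tau)+o(1)$. Otherwise the runs on $I_0$ and $I_1$ are identical. This contradicts~(\ref{gap}).
\end{remark}

\section{The Upper Bounds}
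In this section we prove the following two theorems.

\begin{theorem}\label{TH3}
Fix $k\ge2$ and $\alpha>1$. There is a non-adaptive randomized algorithm that $\alpha$-estimates the number of defective tuples with $O(\log^kn\cdot\log\log n)$ tests.
\end{theorem}

\begin{theorem}\label{TH4}
Fix $k\ge2$ and $\alpha>1$, and let $1\le r\le\log^*n-1$. There is an $(r+6)$-round randomized algorithm that $\alpha$-estimates the number of defective tuples with
$$O\left(\log^{k-1}n\cdot(\log^{[r+1]}n)^2\right)$$
tests. In particular, $O(\log^{k-1}n)$ tests suffice in $\log^*n+5$ rounds.
\end{theorem}

Both algorithms return $0$ when $I=\emptyset$, so the analysis assumes $d=|I|\ge1$.

\subsection{An Estimator with Few Witnesses}
Fix $0<\epsilon<1$ with $(1+\epsilon)^{k+1}/(1-\epsilon)\le\alpha$. Fix an integer $s\ge3$ such that $\gamma=(s-1)/(s-2)$ satisfies $\gamma^k\le1+\epsilon^2/100$. For $i\in[k]$, $j\in[s]$ and $v\in[n]$, draw independent exponential {\it labels} $u_{i,j}(v)$ of mean $1$.

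A {\it prefix} is a tuple $a$ of length at most $k$, and $av$ is $a$ followed by $v$. Let $d(a)$ be the number of defective tuples that begin with $a$.

For $J\subseteq I$, define $W_J(a)=0$ if no tuple of $J$ begins with $a$, and $W_J(a)=1$ if $a\in J$. For any other prefix $a$, of length $i-1$, define
\begin{equation}\label{W}
W_J(a)=(s-1)\Big/\sum_{j=1}^s\ \min_{v:\,W_J(av)>0}\frac{u_{i,j}(v)}{W_J(av)}.
\end{equation}
This value is nondecreasing in $J$, and it depends only on the labels of coordinates $i,\ldots,k$. Let $W_J$ denote the value at the empty prefix. We abbreviate $W(a)=W_I(a)$ and $\sigma(a)=\sum_vW(av)$.

\begin{lemma}\label{moments}
If $d(a)>0$, then $\E[W(a)]=d(a)$ and $\E[W(a)^2]\le\gamma^kd(a)^2$. If $a$ also has length less than $k$, then $\E[d(a)/\sigma(a)]\le2$. In particular, $|W_I-d|\le\epsilon d$ with probability at least $0.99$.
\end{lemma}
\begin{proof}
Let $a$ have length $i-1$. Given the labels of the coordinates after $i$, the $s$ minima in~(\ref{W}) are independent exponentials of rate $\sigma(a)$. So $W(a)=\sigma(a)\xi$, where $\xi=(s-1)/\Gamma$, and $\Gamma$ is a Gamma variable of shape $s$ independent of $\sigma(a)$. We have $\E[\xi]=1$, $\E[\xi^2]=\gamma$ and $\E[1/\xi]=s/(s-1)\le\gamma$.

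By Minkowski's and Jensen's inequalities, with sums over the $v$ that have $d(av)>0$,
$$\E[\sigma(a)^2]^{1/2}\le\sum_v\E[W(av)^2]^{1/2},\qquad\frac{d(a)}{\sigma(a)}\le\sum_v\frac{d(av)}{d(a)}\cdot\frac{d(av)}{W(av)}.$$
Induction from the longest prefixes now shows that $\E[W(a)]=d(a)$, and that both $\E[W(a)^2]/d(a)^2$ and $\E[d(a)/W(a)]$ are at most $\gamma^{k-i+1}\le2$. The last statement is Chebyshev's inequality.\qed
\end{proof}

Each sequence $(j_1,\ldots,j_k)\in[s]^k$ defines a {\it witness} $e\in I$ as follows. Having chosen $a=(e_1,\ldots,e_{i-1})$, let $e_i$ attain the $j_i$-th minimum in~(\ref{W}) for $J=I$. Then
\begin{equation}\label{wit}
W_J=W_I\quad\mbox{for every }J\subseteq I\mbox{ that contains all the witnesses.}
\end{equation}
Indeed, at a prefix of a witness, all $s$ minima are attained by longer prefixes of witnesses. By induction these keep their values, while the other values $W_J(av)$ can only decrease.

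For $e\in I$, let
$$p_i(e)=\frac{d(e_1,\ldots,e_i)}{d(e_1,\ldots,e_{i-1})},\qquad\mbox{so that}\qquad\prod_{i=1}^kp_i(e)=\frac1d.$$

\begin{lemma}\label{light}
There is a constant $K\ge1$ such that, with probability at least $0.99$, for every sequence $(j_1,\ldots,j_k)$ its witness $e$ satisfies
\begin{equation}\label{small}
u_{i,j_i}(e_i)\le Kp_i(e)\quad\mbox{for all }i\in[k].
\end{equation}
\end{lemma}
\begin{proof}
Fix the sequence, and put $\kappa=K^{1/3}$. The construction of a witness can be started from any prefix $a$ with $d(a)>0$. Let $F(a)$ be the event that it then violates~(\ref{small}) in a coordinate beyond $a$. Let $\phi_i$ be the maximum of $\Pr[F(a)]$ over the prefixes of length $i$. Thus $\phi_k=0$.

Let $a$ have length $i-1$, and let $v^*$ be the next value chosen. Given the labels of the coordinates after $i$, we have $v^*=v$ with probability $W(av)/\sigma(a)$. Also
$$u_{i,j_i}(v^*)=\eta\,W(av^*)/\sigma(a),$$
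where $\eta$ is exponential of mean $1$.

For $d(av)>0$, let $F_v$ be the event that $F(av)$ holds or $W(av)>\kappa d(av)$. It depends only on the coordinates after $i$, and it has probability at most $g=\phi_i+1/\kappa$. Put $\theta=g^{1/4}\ge1/\kappa$. If $\eta\le\kappa$, $\sigma(a)\ge\theta d(a)$, and $F_{v^*}$ fails, then $F(a)$ fails.

By Lemma~\ref{moments}, $\Pr[\sigma(a)<\theta d(a)]\le2\theta$. By the same lemma and the Cauchy--Schwarz inequality,
$$\Pr[\sigma(a)\ge\theta d(a)\ \wedge\ F_{v^*}]\le\sum_v\frac{\E[W(av){\bf 1}_{F_v}]}{\theta d(a)}\le\frac{\sqrt{2g}}\theta\le2\theta.$$
Hence $\phi_{i-1}\le e^{-\kappa}+4(\phi_i+1/\kappa)^{1/4}$. So $\phi_0\to0$ as $K\to\infty$, uniformly in $n$ and $I$. Choose $K$ with $\phi_0\le s^{-k}/100$, and take a union bound over the sequences.\qed
\end{proof}

We now define the boxes that the algorithms inspect. For $u>0$, let $\lev(u)=\max(0,\lfloor\log(1/u)\rfloor)$. A label has level at least an integer $b\ge0$ with probability at most $2^{-b}$. For $y\in\{0,\ldots,\lceil kL\rceil\}^k$, let
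$$Q_y=\prod_{i=1}^k\{v\in[n]:\ \lev(u_{i,j}(v))\ge y_i\mbox{ for some }j\in[s]\}.$$
There are $O(L^k)$ such boxes, and they do not depend on $I$.

For $e\in I$, let $y^e$ be the vector with coordinates $\lev(Kp_i(e))$. They are at most $kL$, and
\begin{equation}\label{level}
2^{-y^e_i}\le2Kp_i(e).
\end{equation}
We call $Q_{y^e}$ the {\it home} of $e$. By~(\ref{small}), each witness lies in its home.

\begin{lemma}\label{few}
There is an integer constant $K'$ such that, with probability at least $0.99$, every $e\in I$ that lies in its home satisfies $|I\cap Q_{y^e}|\le K'$.
\end{lemma}
\begin{proof}
We bound the expected number of pairs $(e,e')\in I^2$ with $e,e'\in Q_{y^e}$. Let $U\subseteq[k]$ be the set of coordinates in which $e$ and $e'$ agree. By~(\ref{level}), each value lies in the $i$-th side of $Q_{y^e}$ with probability at most $2Ksp_i(e)$, independently over values and coordinates. So the pair is counted with probability at most
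$$(2Ks)^{2k}\prod_{i=1}^kp_i(e)\prod_{i\notin U}p_i(e)=\frac{(2Ks)^{2k}}d\prod_{i\notin U}p_i(e).$$
Let $d_U(e)$ be the number of defective tuples that agree with $e$ on $U$. We claim that
\begin{equation}\label{one}
\sum_{e\in I}\frac{d_U(e)}d\prod_{i\notin U}p_i(e)\le1.
\end{equation}
To see this, draw a uniform defective tuple and keep only its coordinates in $U$. Then fill the other coordinates in increasing order. When the coordinates before $i$ form the prefix $a$, choose $v$ with probability $d(av)/d(a)$, and abort if $d(a)=0$. The term of $e$ in~(\ref{one}) is the probability that this experiment returns $e$. This proves the claim.

Summing over $U$, the expected number of pairs is at most $2^k(2Ks)^{2k}$. Markov's bound completes the proof.\qed
\end{proof}

\subsection{The Non-Adaptive Algorithm}
The next lemma is the superimposed code method of Kautz and Singleton~\cite{KS64}, restricted to boxes.

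\begin{lemma}\label{read}
Let $P\ge2$, let $g_1,\ldots,g_k:[n]\to[P]$ be any maps, and write $g(z)=(g_1(z_1),\ldots,g_k(z_k))$. For every box $Q$, there are $O(\log P)$ non-adaptive tests that decide whether $|g(I\cap Q)|\le K'$ and, if so, determine $g(I\cap Q)$.
\end{lemma}
\begin{proof}
Take a random box in $[P]^k$ whose sides contain each value independently with probability $1/2$. It contains a given point and avoids a given set of at most $K'$ other points with probability at least $2^{-k-K'}$. There are $P^{O(1)}$ such requirements, so some family of $O(\log P)$ boxes satisfies all of them.

For each box $R$ of the family, test the box $Q\cap g^{-1}(R)$. Let $Y$ be the set of points of $[P]^k$ that lie in no $R$ with a negative test. Always $Y\supseteq g(I\cap Q)$, and equality holds if $|g(I\cap Q)|\le K'$. So it suffices to check whether $|Y|\le K'$.\qed
\end{proof}

We now prove Theorem~\ref{TH3}.

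\begin{proof}
Consider the following algorithm.
\begin{enumerate}
\item Draw the labels. If one of them lies outside $[n^{-2},n]$, return $0$.
\item Give each value $v$ in coordinate $i$ a {\it name} $g_i(v)$. It consists of the $s$ labels of $v$, each rounded up to a power of $1+\epsilon$, and an independent uniform hash value in $[\lceil L^{2k+1}\rceil]$.
\item {\it Read} every box $Q_y$, that is, apply Lemma~\ref{read} to it with these names.
\item Take the union of the sets of named tuples that were determined. Evaluate the recursion~(\ref{W}) on this union with the rounded labels, and call the result $\widehat W$. Return $D=\lfloor(1+\epsilon)^k\widehat W/(1-\epsilon)\rfloor$.
\end{enumerate}
There are $L^{O(1)}$ possible names. So the algorithm makes $O(L^k\log L)$ tests, and it is non-adaptive. Step~1 returns with probability $o(1)$.

Given the labels, mark $\min(K'+1,|I\cap Q_y|)$ defective tuples in every box $Q_y$. The marked tuples use $O(L^k)$ values. With probability $1-O(1/L)$, no two of these values in the same coordinate have the same hash value. In that case, step~3 determines $g(I\cap Q_y)$ exactly for the boxes with $|I\cap Q_y|\le K'$. The union in step~4 is then a set $J\subseteq I$, with the values in each coordinate renamed injectively.

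On the events of Lemmas~\ref{light} and~\ref{few}, reading the homes of the witnesses puts all the witnesses into $J$. So $W_J=W_I$ by~(\ref{wit}). Rounding the labels loses at most a factor of $1+\epsilon$ per coordinate, and therefore
$$(1+\epsilon)^{-k}W_I\le\widehat W\le W_I.$$
On the event of Lemma~\ref{moments}, this gives $d\le D\le\alpha d$. The total failure probability is at most $0.03+o(1)$.\qed
\end{proof}

\subsection{The Algorithm with Few Rounds}
The proof above remains valid if step~3 reads only some of the boxes $Q_y$, provided that these include the homes of the witnesses. We use $r+5$ rounds to select $O(L^{k-1}/\log L)$ such boxes.

The {\it height} of $Q_y$ is $|y|$. The boxes with given $y_1,\ldots,y_{k-1}$ form a {\it column}. There are $N=\Theta(L^{k-1})$ columns, and $N\ge L$. Call a box {\it occupied} if it meets $I$. The {\it top} of a column is the greatest height of an occupied box in it, or $-\infty$ if there is none. The boxes of a column are nested. So its top can be found in two rounds with $O(L^{1/2})$ tests, or in three rounds with $O(L^{1/3})$ tests.

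Let $h_0=\max(0,\lceil\log(d/(2K)^k)\rceil)$. The algorithm does not know $h_0$. By~(\ref{level}), every home has height at least $h_0$. Since $d2^{-h_0}=O(1)$,
\begin{equation}\label{occ}
\Pr[Q_y\mbox{ is occupied}]\le s^kd\,2^{-|y|}=O(2^{h_0-|y|}).
\end{equation}
Thus, for $u\ge0$, a column contains in expectation $O(2^{-u})$ occupied boxes of height at least $h_0+u$.

Call $Q_y$ {\it full} if it contains defective tuples $av$ and $av'$, possibly equal, that share a prefix $a$ of length $k-1$ and satisfy
$$\lev(u_{k,1}(v))\ge y_k\quad\mbox{and}\quad\lev(u_{k,2}(v'))\ge y_k.$$
Witnesses whose sequences differ only in $j_k$ share this prefix and have the same home. So, by~(\ref{small}), the home of every witness is full. Full boxes are much rarer than occupied ones.

\begin{lemma}\label{full}
The expected number of full boxes of height at least $h_0$ is $O(N/L)$.
\end{lemma}
\begin{proof}
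The labels $u_{k,1}$ and $u_{k,2}$ are independent. So a prefix $a$ with $d(a)>0$ makes $Q_y$ full with probability at most
$$s^{k-1}2^{y_k-|y|}\min\left(1,\frac{d(a)}{2^{y_k}}\right)^2=s^{k-1}2^{-|y|}\,d(a)\min\left(\frac{2^{y_k}}{d(a)},\frac{d(a)}{2^{y_k}}\right).$$
There are $O(L^{k-2})$ vectors with given $|y|$ and $y_k$. The sum of the last minimum over $y_k$ is $O(1)$. Summing over $|y|\ge h_0$ and over $a$ gives $O(L^{k-2}d2^{-h_0})=O(N/L)$.\qed
\end{proof}

To {\it screen} $Q_y$ with an integer parameter $b\ge1$, apply Lemma~\ref{read} with the following short names. The name of each value is a fresh uniform hash value in $[2^b]$. In the last coordinate we add the two bits that say whether $\lev(u_{k,1}(v))\ge y_k$ and whether $\lev(u_{k,2}(v))\ge y_k$. The box {\it passes} if it has at most $K'$ named tuples and these satisfy the definition of a full box, with prefixes compared by name. Screening takes $O(b)$ tests.

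A full box with at most $K'$ defective tuples always passes, and an unoccupied box never does. An occupied box that is not full passes only if there is a hash collision among a fixed set of $\min(K'+1,|I\cap Q_y|)$ of its defective tuples. This has probability $O(2^{-b})$. By~(\ref{occ}) and Lemma~\ref{full}, if every box were screened, then
\begin{equation}\label{pass}
\E[\mbox{number of passing boxes of height at least }h_0]=O(N2^{-b}+N/L).
\end{equation}

We now prove Theorem~\ref{TH4}.

\begin{proof}
Let $c_1$ be a large constant, and let $c_2\ge4c_1$ be a larger one. Put $\lambda_i=\log^{[i]}n$. For $2\le i\le r+1$, let
$$b_i=\lceil8\lambda_i\rceil,\qquad N_i=\left\lceil c_2N\lambda_{i-1}^{-4}+NL^{-0.4}\right\rceil.$$
Then $2^{-b_i/2}\le\lambda_{i-1}^{-4}$. Since $\lambda_{r+1}\ge1$ and $\lambda_{i-1}\ge\lambda_i+1$, we also have $\sum_i\lambda_i^{-2}=O(1)$. Replace step~3 of the non-adaptive algorithm by the following steps.
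\begin{enumerate}
\item[(a)] (Two rounds.) Sample $\lceil N/\sqrt L\rceil$ independent uniform columns and find their tops. Let $h\ge0$ be the least integer such that, for every integer $u\ge0$, at most a fraction $c_12^{-u/2}$ of the sample has top at least $h+u$.
\item[(b)] ($r$ rounds.) Start with all the columns. For $i=r+1,r,\ldots,2$, do the following in one round.
\begin{itemize}
\item In each remaining column, test the lowest box of height greater than $h+b_i$, if there is one. Also screen all its boxes with heights in $[h,h+b_i]$, with parameter $b_i$.
\item The {\it score} of the column is $\infty$ if the first test is positive. Otherwise it is the greatest height of a passing box, or $-\infty$ if none passes.
\item Keep the $N_i$ columns of highest score, or all of them if fewer remain.
\end{itemize}
\item[(c)] (Three rounds.) Find the tops of the remaining columns.
\item[(d)] (One round.) In each remaining column, read the occupied boxes whose height is within $k\log L$ of the top.
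\end{enumerate}

We first count the tests. Step~(a) makes $O(N)$ tests. The first round of~(b) makes $O(N\lambda_{r+1}^2)$ tests, and its other rounds together make
$$\sum_{i=3}^{r+1}O(N_i\lambda_{i-1}^2)=\sum_{i=3}^{r+1}O\left(N\lambda_{i-1}^{-2}+NL^{-0.4}\log^2L\right)=O(N).$$
Steps~(c) and~(d) make $O(N_2(L^{1/3}+\log^2L))=O(N)$ tests, since $N_2=O(NL^{-0.4})$.

For correctness, consider the following four events.
\begin{enumerate}
\item {\it We have $h\le h_0$.} By~(\ref{occ}), the expected fraction of the sample with top at least $h_0+u$ is $O(2^{-u})$. By Markov's bound and a union bound over $u$, the event fails with probability $O(1/c_1)$.
\item {\it For every $u\ge0$, at most $N\max(2c_12^{-u/2},L^{-0.45})$ columns have top at least $h+u$.} Fix the labels, and a height that is reached by at least a fraction $L^{-0.45}$ of the tops. The expected number of sampled tops that reach it is at least $L^{0.05}$. By the Chernoff bound, the sampled fraction is at least half the true fraction, except with probability $\exp(-L^{0.05}/8)$. There are $O(L)$ heights, so the event fails with probability $o(1)$.
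\item {\it For each $i$ in step~(b), at most $N_i/2$ boxes of height at least $h_0$ pass.} By~(\ref{pass}) and Markov's bound, this fails with probability
$$\sum_{i=2}^{r+1}O\left(\lambda_{i-1}^{-4}/c_2+L^{-0.6}\right)=O(1/c_2)+o(1).$$
\item {\it No top exceeds $h_0+k\log L$.} By~(\ref{occ}), this fails with probability $O(NL^{-k})=o(1)$.
\end{enumerate}
For large $c_1$ and $c_2$, all four hold with probability at least $0.9$. Assume that they hold, together with the events of Lemmas~\ref{light} and~\ref{few}.

The home of a witness is occupied, passes every screening, and has height at least $h_0\ge h$. So its column has score at least $h_0$ whenever it is scored. By events~2 and~3, in iteration $i$ at most $N_i/2$ columns have score $\infty$, and at most $N_i/2$ have a finite score of at least $h_0$. Hence this column is always kept. By event~4, the home is read in step~(d).

The proof of Theorem~\ref{TH3} now gives $d\le D\le\alpha d$ with probability at least $0.87-o(1)$. For the last statement, take $r=\log^*n-1$.\qed
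\end{proof}

\section{Conclusion}
For fixed $k\ge2$ and any fixed approximation factor, estimating the number of defective $k$-tuples non-adaptively takes $\log^kn\,(\log\log n)^{1-o(1)}$ tests. Reducing the number of tests to $O(\log^{k-1}n)$ takes $\log^*n\pm O(1)$ rounds. Both lower bounds have the same cause. In dimension at least two, many shapes of boxes have the same volume, and the algorithm has to rule out a chance appearance of a dense box at each of them.

We have not closed the gap of $(\log\log\log n)^k$ between Theorems~\ref{TH1} and~\ref{TH3}, and we conjecture that the upper bound is tight. It is also open to remove the shift of six rounds between Theorems~\ref{TH2} and~\ref{TH4}, and to find the optimal non-adaptive dependence on $\alpha$ as $\alpha$ tends to $1$.

\begin{thebibliography}{99}
\bibitem{AMM22} R.~Addanki, A.~McGregor, and C.~Musco. Non-adaptive edge counting and sampling via bipartite independent set queries. In {\it ESA}, 2022. arXiv:2207.02817.

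\bibitem{AKO11} A.~Andoni, R.~Krauthgamer, and K.~Onak. Streaming algorithms via precision sampling. In {\it FOCS}, 2011.

\bibitem{BHRRS} P.~Beame, S.~Har-Peled, S.~Natarajan Ramamoorthy, C.~Rashtchian, and M.~Sinha. Edge estimation with independent set oracles. In {\it ITCS}, 2018. arXiv:1711.07567.

\bibitem{BBGM22} A.~Bhattacharya, A.~Bishnu, A.~Ghosh, and G.~Mishra. Faster counting and sampling algorithms using colorful decision oracle. In {\it STACS}, 2022.

\bibitem{B19} N.~H. Bshouty. Lower bound for non-adaptive estimation of the number of defective items. In {\it ISAAC}, 2019.

\bibitem{B23} N.~H. Bshouty. Improved lower bound for estimating the number of defective items. arXiv:2308.07721, 2023.

\bibitem{BCHHO} N.~H. Bshouty, T.-M. Cheung, G.~Harcos, H.~Hatami, and A.~Ostuni. A tight lower bound on non-adaptive group testing estimation. arXiv:2309.10286, 2023.

\bibitem{C97} E.~Cohen. Size-estimation framework with applications to transitive closure and reachability. {\it J. Comput. Syst. Sci.}, 55(3):441--453, 1997.

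\bibitem{DM10a} P.~Damaschke and A.~Sheikh Muhammad. Bounds for nonadaptive group tests to estimate the amount of defectives. In {\it COCOA}, pages 117--130, 2010.

\bibitem{DM10b} P.~Damaschke and A.~Sheikh Muhammad. Competitive group testing and learning hidden vertex covers with minimum adaptivity. {\it Discrete Math. Algorithms Appl.}, 2(3):291--311, 2010.

\bibitem{DLM20} H.~Dell, J.~Lapinskas, and K.~Meeks. Approximately counting and sampling small witnesses using a colourful decision oracle. In {\it SODA}, 2020.

\bibitem{DLM22} H.~Dell, J.~Lapinskas, and K.~Meeks. Nearly optimal independence oracle algorithms for edge estimation in hypergraphs. arXiv:2211.03874, 2022.

\bibitem{D43} R.~Dorfman. The detection of defective members of large populations. {\it Ann. Math. Statist.}, 14(4):436--440, 1943.

\bibitem{GS10} N.~Goyal and M.~Saks. Rounds vs.\ queries tradeoff in noisy computation. {\it Theory of Computing}, 6:113--134, 2010.

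\bibitem{H60} T.~E. Harris. A lower bound for the critical probability in a certain percolation process. {\it Proc. Cambridge Philos. Soc.}, 56:13--20, 1960.

\bibitem{KS64} W.~H. Kautz and R.~C. Singleton. Nonrandom binary superimposed codes. {\it IEEE Trans. Inform. Theory}, 10(4):363--377, 1964.

\bibitem{N09} I.~Newman. Computing in fault tolerant broadcast networks and noisy decision trees. {\it Random Struct. Algorithms}, 34(4):478--501, 2009.

\bibitem{RT16} D.~Ron and G.~Tsur. The power of an example: Hidden set size approximation using group queries and conditional sampling. {\it ACM Trans. Comput. Theory}, 8(4), 2016.
\end{thebibliography}

\end{document}
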